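# Fourier Attention with Arbitrary Key Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fourier attention replaces the softmax kernel of a transformer by a product of factors $\phi(\sin(Rx)/(Rx))$. Its original analysis needs keys with a smooth density, which excludes keys whose features are functionally dependent. We ask for which $\phi$ it recovers every integrable target at almost every query, whatever the key distribution. Among even, monotone, mildly regular $\phi$, this happens exactly when $\phi$ lies below a convex function whose kernel is integrable. The criterion is the same in every dimension and is strictly stronger than integrability of the kernel itself. It also characterizes consistency when the radius $R$ is chosen from the sample and the query. Sufficiency follows from a weak type maximal inequality, valid for all measures, for product kernels with zeros and heavy tails. Necessity follows by hiding keys in the zeros of the sine.

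## 1 Introduction

Attention averages value vectors with weights determined by the similarity of a query to the keys, so it can be read as kernel regression [17]. Building on Ho and Walker [9], Nguyen et al. [13] used this reading to design the FourierFormer. They motivate its kernel by dependence among features and by the aim of handling any distribution of keys and queries. Their proofs, however, use a key density with bounded derivatives. Keys on a subspace, a manifold or a fractal have no density.

### 1.1 Fourier Attention

Let $\operatorname{sinc}x=\sin(x)/x$. Given a function $\phi$, put
$$\kappa(x)=\phi(\operatorname{sinc}x),\qquad K(\mathbf x)=\prod_{d=1}^D\kappa(x_d),\qquad A=\int_{\mathbb R}\kappa(x)\,dx .$$
For keys $\mathbf k_i\in\mathbb R^D$, values $v_i$ and a radius $R>0$, Fourier attention at the query $\mathbf q$ is
$$f_{N,R}(\mathbf q)=\frac{\sum_{i=1}^N v_iK(R(\mathbf q-\mathbf k_i))}{\sum_{i=1}^N K(R(\mathbf q-\mathbf k_i))},$$
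with $0/0=0$. We take real values, since vector values can be treated coordinatewise. The main experiments in [13] use $\phi(z)=z^4$ and learn $R$ from data.

### 1.2 Contribution

We determine which $\phi$ make Fourier attention pointwise consistent with no assumption on the keys. There are three parts to the answer.

1. We prove a maximal inequality, uniform over all measures, for a class of product kernels that need be neither radial nor monotone.
2. We deduce a generalized Fourier integral theorem for arbitrary measures, and consistency for learned radii. These cover $\phi(z)=|z|^l$ for every $l>1$ in every dimension.
3. We show that our condition on $\phi$ is necessary, already for binary values and keys on a line.

**Organization.** Section 2 formulates the problem and states the characterization. Section 3 presents the results behind it. Section 4 reviews earlier work and Section 5 concludes. All proofs are in the Appendix.

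**Notation.** The norm $\|\cdot\|$ is the maximum norm and $\mathbf e_d$ is the $d$-th coordinate vector. Measures are finite, nonnegative and Borel, and $|\nu|$ is the total mass of $\nu$. We write
$$K_R\nu(\mathbf q)=\int K(R(\mathbf q-\mathbf y))\,d\nu(\mathbf y),$$
and likewise for other kernels. Constants $C$ depend only on the kernel and may change between lines.

## 2 A Differentiation Interpretation of Fourier Attention

Let $(\mathbf k_i,v_i)$ be i.i.d. copies of $(\mathbf k,v)$ with $\mathbb E|v|<\infty$. Let $\mu$ be the law of $\mathbf k$ and let $f(\mathbf k)=\mathbb E[v\mid\mathbf k]$. Suppose that $\kappa$ is bounded, continuous, nonnegative and positive at $0$. For fixed $R$ and $\mathbf q\in\operatorname{supp}\mu$, the output $f_{N,R}(\mathbf q)$ converges almost surely to the *population attention*
$$f_R(\mathbf q)=\frac{\int K(R(\mathbf q-\mathbf y))f(\mathbf y)\,d\mu(\mathbf y)}{K_R\mu(\mathbf q)}.$$
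Whether $f_R\to f$ almost everywhere is thus a question about differentiation of measures.

**Limitation of the classical argument.** A radial decreasing kernel, such as the Gaussian, is a mixture of centered balls, so Besicovitch's covering theorem applies to it. The kernel with $\phi(z)=z^4$ is not comparable to any such mixture. It vanishes on infinitely many hyperplanes, and it decays more slowly along the axes than along the diagonal. Replacing it by a majorant does not help, because it also appears in the denominator.

**Definition 1.** A function $\phi:\mathbb R\to[0,\infty)$ is *admissible* if it is even, locally Lipschitz and nondecreasing on $[0,\infty)$, with $\phi(0)=0$ and $\phi(1)=1$, and if for some constant $C_\phi$
$$z\phi'(z)\le C_\phi\,\phi(2z)\quad\text{for almost every }z\in(0,1).$$
For such $\phi$, set
$$\psi(z)=\sup_{0<u\le z}\frac{\phi(u)}{u},\qquad B(\phi)=\int_0^1\psi(z)\,\frac{dz}{z}.$$

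Every even convex $\phi$ with $\phi(0)=0$ and $\phi(1)=1$ is admissible, since $z\phi'(z)\le\phi(2z)-\phi(z)$.

**Definition 2.** A *radius window* is a sequence of intervals $I_N=[R_N^-,R_N^+]$ with $R_N^-\to\infty$ and $(R_N^+)^D\log N/N\to0$.

**Theorem 1.** *For admissible $\phi$ and any $D\ge1$, the following are equivalent.*

*(a) $\phi\le\Phi$ for some even convex $\Phi$ with $\Phi(0)=0$ and $\int_{\mathbb R}\Phi(\operatorname{sinc}x)\,dx<\infty$.*

*(b) $B(\phi)<\infty$.*

*(c) There is $C$ such that, for all measures $\mu,\nu$ on $\mathbb R^D$ and all $\lambda>0$,*
$$\mu\{\mathbf q: K_R\nu(\mathbf q)>\lambda K_R\mu(\mathbf q)\text{ for some }R>0\}\le C|\nu|/\lambda. \tag{1}$$

*(d) For every probability measure $\mu$ and every $f\in\mathbb L_1(\mu)$, we have $f_R\to f$ $\mu$-almost everywhere as $R\to\infty$.*

*(e) For every law of $(\mathbf k,v)$ with $\mathbb E|v|<\infty$, every radius window, and an independent query $\mathbf q\sim\mu$,*
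$$\sup_{R\in I_N}|f_{N,R}(\mathbf q)-f(\mathbf q)|\to0\quad\text{in probability}.$$

Appendix A.1 shows that (a) and (b) are equivalent. Theorems 2 and 3 below show that (b) implies (c), (d) and (e). Theorem 4 gives the three converses.

## 3 Distribution-Free Guarantees for Fourier Attention

### 3.1 A Maximal Inequality for Product Kernels

**Definition 3.** An *envelope* is an integrable function $h:[0,\infty)\to[0,\infty)$ that is constant on $[0,1]$ and for which $sh(s)$ is nonincreasing on $[1,\infty)$. A Lipschitz function $\kappa:\mathbb R\to[0,\infty)$ is *tame* if $\kappa(0)>0$ and, for some envelope $h$, we have $\kappa(x)\le h(|x|)$ everywhere and $|\kappa'(x)|\le h(|x|)$ almost everywhere.

If $\phi$ is admissible and $B(\phi)<\infty$, then $\phi\circ\operatorname{sinc}$ is tame (Lemma 1).

**Theorem 2.** *Inequality (1) holds for every kernel $K(\mathbf x)=\prod_d\kappa_d(x_d)$ with tame factors.*

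We prove this in Appendix A.2 and make two comments here.

First, the theorem says something about a single attention matrix. Tie the queries to the keys, and take $\mu=\sum_i\delta_{\mathbf k_i}$ and $\nu=\sum_{j\in J}\delta_{\mathbf k_j}$. Then at most $C|J|/\lambda$ tokens can give more than a fraction $\lambda$ of their attention to the set $J$. This holds for every sequence length and configuration, even if each token chooses its own radius.

Second, the proof does not sum the tail of the kernel over scales, which would cost a logarithmic moment. It moves $\nu$ onto the nearest available mass of $\mu$. At radii large enough to resolve this move, one factor is in its tail, and that factor is absorbed into a new measure that does not depend on $R$. The argument then repeats with one fewer heavy-tailed factor.

### 3.2 The Integral Theorem and Nonparametric Regression

**Theorem 3.** *Let $\phi$ be admissible with $B(\phi)<\infty$. Then (d) and (e) hold. If $v$ is bounded, then for every radius window and $\mu$-almost every fixed $\mathbf q$, the supremum in (e) tends to zero almost surely.*

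The proof is given in Appendix A.3. Since convergence is uniform over $I_N$, any rule that selects $R\in I_N$ from the sample and the query is consistent. The theorem also removes all smoothness assumptions from the generalized Fourier integral theorem of [13].

**Corollary 1.** *If $\phi$ is admissible and $B(\phi)<\infty$, then for every $p\in\mathbb L_1(\mathbb R^D)$ and almost every $\mathbf q$,*
$$p_R^\phi(\mathbf q):=\frac{R^D}{A^D}\int K(R(\mathbf q-\mathbf y))\,p(\mathbf y)\,d\mathbf y\longrightarrow p(\mathbf q).$$

For convex $\phi$, the condition $B(\phi)<\infty$ is just $A<\infty$. So Corollary 1 then holds whenever $p_R^\phi$ is defined.

### 3.3 Necessity of the Condition

**Theorem 4.** *Let $\phi$ be admissible with $B(\phi)=\infty$, and let $\epsilon\in(0,1)$. Then (c) fails. Moreover, there are a probability measure $\mu$ on a bounded part of a coordinate axis and a $\{0,1\}$-valued function $f$ such that*
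$$\mu\Big\{\mathbf q: f(\mathbf q)=0\ \text{ and }\ \limsup_{R\to\infty}f_R(\mathbf q)=1\Big\}\ge1-\epsilon .$$
*With the noiseless values $v=f(\mathbf k)$, statement (e) fails for some radius window.*

Appendix A.4 contains the construction. We note three consequences.

First, $\phi(z)=|z|^l$ with $l\ge1$ works for all key distributions exactly when $l>1$, regardless of $D$.

Second, $A<\infty$ is not sufficient. With $z_n=2^{-2^n}$ and a normalizing constant $c$, take
$$\phi(z)=c\sum_{n\ge1}2^{-n}z_n\min\{1,z^2/z_n^2\}.\tag{2}$$
This function is Lipschitz and satisfies $z\phi'(z)\le2\phi(z)$, so it is admissible. Also $\int_0^1\phi(z)z^{-2}dz\le2c$, so $A<\infty$. But $\psi\ge c2^{-n}$ on $[z_n,z_{n-1}]$, so each of these intervals contributes at least $(c\log2)/2$ to $B(\phi)$.

Third, the failure comes from the oscillation. For $D=1$, the nonoscillating kernel $\phi(\min\{1,1/|x|\})$ is a mixture of centered intervals, so it satisfies (1) for every admissible $\phi$.

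## 4 Related Work

**Distribution-free kernel regression.** Stone [16] initiated the theory of universal consistency. Devroye [2] proved almost everywhere consistency for kernels comparable to the indicator of a ball. The closest result to ours that we know is due to Greblicki, Krzyżak and Pawlak [8]. They allow unbounded support, but require the kernel to lie between two multiples of one radial decreasing function. This excludes every power of the sinc kernel.

Devroye and Krzyżak [3] treat general regular kernels, for mean error, bounded values and deterministic bandwidths. Their theorem applies to (2), so the obstruction in Theorem 4 cannot be seen in that setting. Einmahl and Mason [5] obtain uniformity in the bandwidth for designs with a density. Schafgans and Zinde-Walsh [14] study rates and asymptotic normality for singular designs.

**Approximate identities.** For Lebesgue measure, convergence of the product Fejér means goes back to Marcinkiewicz and Zygmund [11], so Corollary 1 is classical for powers. Slower tails are covered by Zó's lemma [18] and by entropy conditions [6, 15]. With $a_m=2^m\phi(2^{-m})$, the entropy method requires $\sum_m a_m\log(1/a_m)<\infty$. Corollary 1 also covers convex $\phi$ with $a_m\asymp1/(m\log^2m)$, for which this sum diverges.

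Hudson [10] dispensed with entropy for planar homogeneous kernels that are monotone in the angle and satisfy a further hypothesis. Our envelope condition is in that spirit. Chen, Ji and Wang [1] recently showed that integrability alone does not suffice for homogeneous kernels. All of these results concern Lebesgue measure.

**Techniques.** Moving point masses to the nearest available mass of a nondoubling measure is an idea of Nazarov, Treil and Volberg [12]. Reducing weak type inequalities to point masses is a method of de Guzmán [7]. Our estimate at small radii combines Zó's argument with the cube counting of [4], and our use of exchangeability follows [16]. To our knowledge, the induction on heavy-tailed factors and the construction in Theorem 4 are new.

## 5 Concluding Remarks

For admissible $\phi$, a single integral decides whether Fourier attention is pointwise consistent for every key distribution. The even powers used in the FourierFormer pass this test, including with learned radii. Our statements concern queries distributed like the keys, and the constant in (1) depends on $D$. We have not treated signed kernels or a separate radius for each coordinate, and we give no rates.

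## Appendix A: Proofs

### A.1 The Condition on $\phi$

**Lemma 1.** *For admissible $\phi$, conditions (a) and (b) are equivalent, and they imply that $\kappa=\phi\circ\operatorname{sinc}$ is tame.*

*Proof.* Assume (a). On two thirds of $[(n-1)\pi,n\pi]$ we have $|\operatorname{sinc}x|\ge1/(2\pi n)$. Hence $\sum_n\Phi(1/(2\pi n))<\infty$, and by monotonicity
$$\int_0^1\Phi(z)z^{-2}dz=\int_1^\infty\Phi(1/x)\,dx<\infty .$$
Convexity gives $\psi(z)\le\Phi(z)/z$, so (b) follows.

Assume (b), and put $\Phi(z)=2\int_0^{|z|}\psi(2u)\,du$. Since $\psi$ is finite and nondecreasing, $\Phi$ is convex, and for $z>0$
$$\phi(z)\le z\psi(z)\le\Phi(z)\le2z\psi(2z).$$
Together with $|\operatorname{sinc}x|\le\min\{1,1/|x|\}$, this gives (a).

For $s\ge1$, admissibility shows that $\phi$ has Lipschitz constant at most $2C_\phi\psi(2/s)$ on $[-1/s,1/s]$. Also $\phi(1/s)\le\psi(2/s)/s$ and $|\operatorname{sinc}'x|\le\min\{1,2/|x|\}$. Thus $\kappa$ is tame, with the envelope given for $s\ge1$ by
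$$h(s)=\max\{1,4C_\phi\}\,\psi(2/s)/s .$$
It is integrable by (b). ∎

### A.2 Proof of Theorem 2

A sum of envelopes is an envelope, so we may fix one envelope $h$ for all factors. It is nonincreasing. Choose $\rho\in(0,1]$ and $c_0>0$ such that every $\kappa_d\ge c_0$ on $[-\rho,\rho]$.

Let $b(x)=(1-|x|/\rho)_+$, which is tame. Let $K^{(d)}$ be $K$ with its $d$-th factor replaced by $b$. Then
$$c_0K^{(d)}\le K.\tag{3}$$

**Lemma 2.** *Let $\delta>0$ and $R_0\ge1/\delta$. There is a measure $\omega=\omega_{R_0,\delta}$ on $\mathbb R$, of mass $\frac4\rho\int_{R_0\delta-1}^\infty h$, such that*
$$K(R\mathbf x)\le\int K^{(d)}\big(R(\mathbf x-s\mathbf e_d)\big)\,d\omega(s)\qquad\text{whenever }R\ge R_0\text{ and }|x_d|\ge\delta .$$

*Proof.* Give $\omega$ the density $\frac2\rho R_0h(R_0|s|)$ on $\{|s|\ge\delta-1/R_0\}$. It has the stated mass. It suffices to show that $\int b(R(x-s))\,d\omega(s)\ge h(R|x|)$ for $|x|\ge\delta$, and by symmetry we may take $x\ge\delta$.

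The interval $[x-\rho/R,x]$ lies in $[\delta-1/R_0,\infty)\subset[0,\infty)$. On it, $h(R_0s)\ge h(R_0x)$, and $b(R(x-s))$ has Lebesgue integral $\rho/(2R)$. Therefore
$$\int b(R(x-s))\,d\omega(s)\ge\frac{R_0}{R}h(R_0x)\ge h(Rx).$$
The last step uses $R_0x\ge1$ and the monotonicity of $sh(s)$. ∎

Call a factor *long* if it does not vanish identically on $\{|x|\ge1\}$. The factor $b$ is not long. We prove Theorem 2 by induction on the number of long factors. The argument below includes the base case, in which Step 3 needs no induction hypothesis.

**Step 1: Reduction to finite supports.** Take Borel maps $T_n:\mathbb R^D\to\mathbb R^D$ with finite ranges such that $T_n\mathbf x\to\mathbf x$ for all $\mathbf x$. Let $\mu_n,\nu_n$ be the images of $\mu,\nu$. By dominated convergence, $K_R\nu_n(T_n\mathbf q)\to K_R\nu(\mathbf q)$, and similarly for $\mu$.

Let $E$ and $E_n$ be the open sets in (1) for $(\mu,\nu)$ and $(\mu_n,\nu_n)$. If $\mathbf q\in E$, then $T_n\mathbf q\in E_n$ for all large $n$. Fatou's lemma gives $\mu(E)\le\liminf_n\mu_n(E_n)$.

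We may therefore assume that $\mu$ and $\nu$ are finitely supported. By rescaling $\nu$ we may take $\lambda=D+2$. We may also assume $|\nu|\le|\mu|$, since otherwise (1) is trivial.

**Step 2: Transport.** Among measures on pairs $(\mathbf y,\mathbf y')$ with first marginal $\nu$ and second marginal at most $\mu$, let $\Pi$ minimize the integral of $r:=\|\mathbf y-\mathbf y'\|$. A minimizer exists because these measures form a nonempty compact polytope.

Let $S$ be the set of atoms of $\mu$ at which the second marginal equals $\mu$. Then $\mu(S)\le|\nu|$, and
$$\|\mathbf q-\mathbf y\|\ge r\quad\text{for all }\mathbf q\in\operatorname{supp}\mu\setminus S\text{ and }(\mathbf y,\mathbf y')\in\operatorname{supp}\Pi.\tag{4}$$
Indeed, if (4) failed, redirecting a little mass from $\mathbf y'$ to $\mathbf q$ would lower the cost.

Splitting according to the size of $Rr$ gives
$$K_R\nu\le K_R\mu+U_R+V_R,\tag{5}$$
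where
$$U_R(\mathbf q)=\int_{Rr\le1}\big|K(R(\mathbf q-\mathbf y))-K(R(\mathbf q-\mathbf y'))\big|\,d\Pi,\qquad V_R(\mathbf q)=\int_{Rr>1}K(R(\mathbf q-\mathbf y))\,d\Pi .$$

**Step 3: Bounding $V_R$.** Define the measures
$$\nu_d=\int_{r>0}\int_{\mathbb R}\delta_{\mathbf y+s\mathbf e_d}\;d\omega_{1/r,\,r}(s)\,d\Pi(\mathbf y,\mathbf y').$$
They depend on neither $\mathbf q$ nor $R$, and $|\nu_d|\le C|\nu|$.

Let $\mathbf q\in\operatorname{supp}\mu\setminus S$, and consider a pair with $Rr>1$. By (4), some $d$ has $|q_d-y_d|\ge r>1/R$. If $\kappa_d$ is not long, the pair contributes nothing to $V_R(\mathbf q)$. Otherwise apply Lemma 2 with $\delta=r$ and $R_0=1/r$. This gives
$$V_R(\mathbf q)\le\sum_{d:\ \kappa_d\text{ long}}K^{(d)}_R\nu_d(\mathbf q).$$

Each $K^{(d)}$ in this sum has fewer long factors than $K$. By the induction hypothesis and (3), outside a set of $\mu$-measure at most $C|\nu|$, each term satisfies
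$$K^{(d)}_R\nu_d\le c_0K^{(d)}_R\mu\le K_R\mu\quad\text{for all }R.$$
Outside this set and $S$, we get $V_R\le D\,K_R\mu$ for all $R$.

**Step 4: Bounding $U_R$.** Let $t\in\mathbb Z$ and $R\in(2^{t-1},2^t]$, and suppose $Rr\le1$. Changing one factor at a time gives
$$\big|K(R(\mathbf q-\mathbf y))-K(R(\mathbf q-\mathbf y'))\big|\le DRr\prod_dh\big((R|q_d-y_d|-1)_+\big)\le D\,2^tr\,H(2^t(\mathbf q-\mathbf y)),$$
where $H(\mathbf x)=\prod_dh((|x_d|/2-1)_+)$.

Partition $\mathbb R^D$ into a grid of cubes $Q$ of side $\rho2^{-t}$. For $\mathbf q\in Q$ we have $K_R\mu(\mathbf q)\ge c_0^D\mu(Q)$. The factors of $H$ are bounded, integrable and nonincreasing in $|x_d|$. Hence, uniformly in $t$ and $\mathbf y$,
$$\sum_Q\sup_{\mathbf q\in Q}H(2^t(\mathbf q-\mathbf y))\le C .$$
Now integrate over each cube of positive measure and sum over $t$:
$$\int\sup_{R>0}\frac{U_R}{K_R\mu}\,d\mu\le C\int\sum_{t:\,2^tr\le2}2^tr\;d\Pi\le C|\nu| .$$
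By Markov's inequality, $U_R\le K_R\mu$ for all $R$ outside a set of measure at most $C|\nu|$.

Inserting Steps 3 and 4 in (5) yields $K_R\nu\le(D+2)K_R\mu$ for all $R$, outside a set of $\mu$-measure at most $C|\nu|$. This completes the induction. ∎

### A.3 Proofs of Theorem 3 and Corollary 1

By Lemma 1, the results of Appendix A.2 apply to $K$. Note that $0\le K\le K(\mathbf 0)=1$.

**Distant keys.** For a probability measure $\mu$ and $\mathbf q\in\operatorname{supp}\mu$, let
$$\Gamma_{\delta,R}(\mathbf q)=\frac1{K_R\mu(\mathbf q)}\int_{\|\mathbf q-\mathbf y\|\ge\delta}K(R(\mathbf q-\mathbf y))\,d\mu(\mathbf y).$$
Fix $R_0\ge1/\delta$, and let $\mu_d$ be the image of $\mu\otimes\omega_{R_0,\delta}$ under $(\mathbf y,s)\mapsto\mathbf y+s\mathbf e_d$. For $R\ge R_0$, Lemma 2 and (3) give
$$\Gamma_{\delta,R}\le\frac1{c_0}\sum_d\frac{K_R^{(d)}\mu_d}{K_R^{(d)}\mu}.$$
Theorem 2, applied to each $K^{(d)}$, then yields
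$$\mu\Big\{\sup_{R\ge R_0}\Gamma_{\delta,R}>\lambda\Big\}\le\frac C\lambda\int_{R_0\delta-1}^\infty h.\tag{6}$$
The right side tends to zero as $R_0\to\infty$, uniformly in $\mu$.

**Proof of (d).** By (6), for each $\delta$ we have $\Gamma_{\delta,R}\to0$ almost everywhere. For continuous $g$ of compact support,
$$|g_R(\mathbf q)-g(\mathbf q)|\le\sup_{\|\mathbf x-\mathbf y\|\le\delta}|g(\mathbf x)-g(\mathbf y)|+2\sup|g|\cdot\Gamma_{\delta,R}(\mathbf q).\tag{7}$$
Hence $g_R\to g$ almost everywhere. For $f\in\mathbb L_1(\mu)$, Theorem 2 with $d\nu=|f-g|\,d\mu$ and Markov's inequality give
$$\mu\Big\{\limsup_R|f_R-f|>2\lambda\Big\}\le\frac{C+1}{\lambda}\int|f-g|\,d\mu .$$
Such functions $g$ are dense in $\mathbb L_1(\mu)$, so the left side is zero.

**Proof of (e).** Regard $\mathbf q$ as the key $\mathbf k_0$ of one more sample point $(\mathbf k_0,v_0)$. Put
$$w_i(R)=K(R(\mathbf q-\mathbf k_i)),\qquad W(R)=\sum_{i=1}^Nw_i(R).$$

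*The denominator.* Fix $L,\Lambda>0$, and cover $[-L,L]^D$ by $\mathcal O((R_N^+)^D)$ disjoint cubes of side $\rho/R_N^+$. Call a cube sparse if it contains at most $\Lambda\log N$ of the points $\mathbf k_0,\dots,\mathbf k_N$. By exchangeability, $\mathbf q$ lies in a sparse cube with probability $\mathcal O((R_N^+)^D\log N/N)=o(1)$. If it lies in any other cube of the cover, then $W\ge c_0^D(\Lambda\log N-1)$ on $I_N$. Since $L$ and $\Lambda$ are arbitrary,
$$\inf_{I_N}W/\log N\to\infty\quad\text{in probability}.\tag{8}$$

*Decomposition of the values.* Let $\bar v$ be a bounded truncation of $v$, and approximate $\mathbb E[\bar v\mid\mathbf k]$ in $\mathbb L_1(\mu)$ by a continuous $g$ of compact support. With $\zeta=\bar v-\mathbb E[\bar v\mid\mathbf k]$, write
$$v=g(\mathbf k)+\zeta+\xi .$$
Then $|\zeta|\le M$ for some $M$, and $\mathbb E[\zeta\mid\mathbf k]=0$. We can make $\mathbb E|\xi|$ as small as we like, and $\mathbb E|f(\mathbf q)-g(\mathbf q)|\le\mathbb E|\xi|$.

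*The term $\xi$.* Apply Theorem 2 to
$$\hat\mu=\frac1{N+1}\sum_{i=0}^N\delta_{\mathbf k_i},\qquad\hat\nu=\frac1{N+1}\sum_{i=0}^N|\xi_i|\delta_{\mathbf k_i}.$$
The random set $E$ in (1) is a symmetric function of the sample, so $\mathbb P(\mathbf q\in E)=\mathbb E\hat\mu(E)\le C\,\mathbb E|\xi|/\lambda$. When $W\ge1$, we have $(N+1)K_R\hat\mu(\mathbf q)=1+W\le2W$. With (8), this gives, for every $\epsilon>0$,
$$\limsup_N\mathbb P\Big(\sup_{I_N}\frac{\sum_{i=1}^Nw_i|\xi_i|}{W}>\epsilon\Big)\le\frac{C\,\mathbb E|\xi|}{\epsilon}.$$

*The term $g$.* Apply the same argument to (6), with the measure $\hat\mu$ and $R_0=R_N^-$. It shows that the attention paid to keys at distance at least $\delta$ from $\mathbf q$ tends to zero in probability, uniformly on $I_N$. As in (7),
$$\sup_{I_N}\Big|\frac{\sum_{i=1}^Nw_ig(\mathbf k_i)}{W}-g(\mathbf q)\Big|\to0\quad\text{in probability}.$$

*The term $\zeta$.* Since $|x\kappa'(x)|\le h(1)$ almost everywhere, each $w_i$ is $Dh(1)$-Lipschitz as a function of $\log R$. Take a grid in $I_N$ with mesh at most $1/N$ in $\log R$. For large $N$ it needs at most $N^2$ points. Moving $R$ to the nearest grid point changes $W$ and $\sum_{i\ge1}w_i\zeta_i$ by $\mathcal O(1)$, which is negligible by (8).

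At a grid point, Hoeffding's inequality and $\sum_{i\ge1}w_i^2\le W$ give
$$\mathbb P\Big(\Big|\sum_{i=1}^Nw_i\zeta_i\Big|>\epsilon W\ \Big|\ \mathbf k_0,\dots,\mathbf k_N\Big)\le2\exp\Big(-\frac{\epsilon^2W}{2M^2}\Big).$$
By a union bound and (8), $\sup_{I_N}|\sum_{i\ge1}w_i\zeta_i|/W\to0$ in probability.

Adding the three terms and letting $\mathbb E|\xi|\to0$ proves (e).

**Bounded values.** For $\mu$-almost every $\mathbf q$,
$$\liminf_{r\to0}r^{-D}\mu\{\mathbf y:\|\mathbf y-\mathbf q\|\le r\}>0 .$$
This is a standard consequence of Besicovitch's differentiation theorem; see [2]. Fix such a $\mathbf q$ at which (d) also holds. Then $N\inf_{I_N}K_R\mu(\mathbf q)/\log N\to\infty$.

The variables $w_i$ and $v_iw_i$ are bounded and have variance $\mathcal O(K_R\mu(\mathbf q))$. By Bernstein's inequality, either sample mean deviates from its expectation by more than $\epsilon K_R\mu(\mathbf q)$ with probability at most $2\exp(-cNK_R\mu(\mathbf q))$. Here $c>0$ depends only on $\epsilon$ and the bound on $v$.

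These probabilities are summable over the grid and over $N$. Between grid points, the means and their expectations change by $\mathcal O(1/N)=o(K_R\mu(\mathbf q))$. The Borel–Cantelli lemma gives $\sup_{I_N}|f_{N,R}(\mathbf q)-f_R(\mathbf q)|\to0$ almost surely, and (d) finishes the proof. ∎

**Proof of Corollary 1.** Let $\mu$ have the standard Gaussian density $\gamma$, and take $f=p/\gamma\in\mathbb L_1(\mu)$. Then $p_R^\phi=f_R\,\gamma_R^\phi$. The first factor tends to $p/\gamma$ almost everywhere by (d). The second tends to $\gamma$ everywhere by dominated convergence. ∎

### A.4 Proof of Theorem 4

Since $\kappa(0)=1$, the kernel $K$ restricted to a coordinate axis is $\kappa$. It therefore suffices to treat $D=1$. We first make one key of unit mass attract an arbitrarily large mass of queries.

**Lemma 3.** *Let $B(\phi)=\infty$ and $y=1/3$. For every $\Lambda>0$ there is a finitely supported measure $\sigma$ on $\mathbb R\setminus\{y\}$, with $|\sigma|\ge\Lambda$, such that every atom $x$ has a radius $R=R(x)\ge1$ satisfying*
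$$\kappa_R\sigma(x)\le11\,\kappa(R(x-y)).\tag{9}$$

*Proof.* Put $a_m=2^m\phi(2^{-m})$. These numbers are positive, since otherwise $\psi$ would vanish near $0$ and $B(\phi)$ would be finite. For an integer $t\ge0$, the radius $R=\pi2^t$, and distinct $x,x'\in2^{-t}\mathbb Z$, we have
$$\kappa(R(x-x'))=0,\qquad|\sin(R(x-y))|=\sqrt3/2.\tag{10}$$

**Case 1: $\sum_ma_m=\infty$.** Give each $x\in\{1,\dots,M\}$ the mass $\phi(1/(4x))$ and the radius $\pi$. By (10),
$$\kappa_\pi\sigma(x)=\phi(1/(4x))\le\kappa(\pi(x-y)).$$
By Cauchy condensation, $|\sigma|\to\infty$ as $M\to\infty$.

**Case 2: $\sum_ma_m<\infty$.**

*Choice of scales.* For $n\ge0$ put
$$\alpha_n=\max_{2^n\le m<2^{n+1}}a_m,\qquad\beta_n=2^n\alpha_n .$$
Then $\alpha_n\to0$. For $j\ge1$ and $z\le2^{-j}$, monotonicity of $\phi$ gives
$$\psi(z)\le2\sup_{m\ge j}a_m\le2\sum_{n:\,2^{n+1}>j}\alpha_n .$$
Summing over $j$ shows that $B(\phi)=\infty$ forces $\sum_n\beta_n=\infty$.

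Call $n$ *good* if $\beta_{n'}\le2^{|n'-n|}\beta_n$ for all $n'$. For any $n$, the function $n'\mapsto2^{-|n-n'|}\beta_{n'}$ tends to zero, so it has a maximizer $n^*$. By the triangle inequality $n^*$ is good, and $\beta_n\le2^{-|n-n^*|}\beta_{n^*}$. Hence $\sum_n\beta_n\le3\sum_{n\text{ good}}\beta_n$, and the latter sum diverges.

We can thus choose a finite set $\mathcal N$ of good integers $n\ge4$, all congruent modulo $3$ and all with $\alpha_n\le1$, such that
$$\sum_{n\in\mathcal N}\min\{\beta_n/8,\,1\}\ge8\Lambda .$$
For $n\in\mathcal N$, pick $m_n\in[2^n,2^{n+1})$ with $a_{m_n}=\alpha_n$, and set $\eta_n=\phi(2^{-m_n})$. Goodness gives $\alpha_{n'}\le4\alpha_n$ for all $n'\ge n-1$. Consequently,
$$\phi(2^{-m})\le4\cdot2^{m_n-m}\eta_n\quad\text{for all integers }m\ge2^{n-1}.\tag{11}$$

*The measure.* Let $J_n$ consist of $\min\{2^{n-3},\lceil1/\alpha_n\rceil\}$ even integers from $(2^{n-2},2^{n-1}]$. For $j\in J_n$ put
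$$t_j=m_n-j-3,\qquad G_j=2^{-t_j}\mathbb Z\cap[y+2^j,\;y+2^{j+1}).$$
Then $2^{n-1}-3\le t_j<2^{n+1}$, and $G_j$ has $2^{m_n-3}$ points. Give each of them the mass $\eta_n$ and the radius $\pi2^{t_j}$. Thus $\sigma(G_j)=\alpha_n/8\le1/8$, and
$$\tfrac18\min\{\beta_n/8,\,1\}\le\sum_{j\in J_n}\sigma(G_j)\le\tfrac14 .$$
In particular, $|\sigma|\ge\Lambda$.

*Verification of (9).* Fix $x\in G_j$ with $j\in J_n$, and let $R=\pi2^{t_j}$. By (10),
$$|\operatorname{sinc}(R(x-y))|\ge\frac{\sqrt3/2}{\pi2^{m_n-2}}\ge2^{-m_n},$$
so $\kappa(R(x-y))\ge\eta_n$.

The atom $x$ contributes $\eta_n$ to $\kappa_R\sigma(x)$, and the rest of $G_j$ contributes zero by (10). If $j'\in J_{n'}$ with $n'<n$, then $n'\le n-3$, and so $t_{j'}<2^{n-2}\le t_j$. Hence $G_{j'}\subset2^{-t_j}\mathbb Z$, and this group also contributes zero.

For $x'$ in any remaining group $G_{j'}$, put $\Delta=(j'-j)_+$. Since $j$ and $j'$ are distinct even integers, $|x-x'|\ge2^{j+\Delta-1}$. Thus $R|x-x'|\ge2^{m_n-3+\Delta}$, and (11) gives
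$$\kappa(R(x-x'))\le32\cdot2^{-\Delta}\eta_n .$$
The remaining groups with $j'<j$ have $j'\in J_n$, so their total mass is at most $1/4$. Each group with $j'>j$ has mass at most $1/8$. Altogether,
$$\kappa_R\sigma(x)\le\eta_n\Big(1+8+4\sum_{\Delta=2,4,\dots}2^{-\Delta}\Big)\le11\,\eta_n .$$
This proves (9). ∎

**Failure of (c).** Let $\epsilon_\ell=\epsilon2^{-\ell}$ for $\ell\ge1$. Normalize $\delta_y+(\epsilon_\ell/11)\sigma$ to a probability measure $\theta_\ell$, taking $\Lambda$ so large that $\theta_\ell\{y\}\le\epsilon_\ell$. By (9), each atom $x\ne y$ has a radius $R=R_\ell(x)\ge1$ with
$$\theta_\ell\{y\}\,\kappa(R(x-y))>(1-\epsilon_\ell)\,\kappa_R\theta_\ell(x).\tag{12}$$
For large $\ell$, this contradicts (1) with $\mu=\theta_\ell$, $\nu=\theta_\ell\{y\}\delta_y$ and $\lambda=1/2$.

**Failure of (d).** Let $X_\ell\sim\theta_\ell$ be independent. We choose scales $s_\ell\in(0,1/\ell]$ and tolerances $\tau_\ell>0$ inductively, and put $Y_\ell=\sum_{i\le\ell}s_iX_i$. For a string $x=(x_1,\dots,x_\ell)$ of atoms, let $q_x=\sum_{i\le\ell}s_ix_i$. Take $s_\ell$ small enough for the following to hold.

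1. Every atom $u$ of $\theta_\ell$ satisfies $s_\ell|u|\le2^{i-\ell}\tau_i$ for all $i<\ell$.
2. Distinct strings of length $\ell$ give distinct points $q_x$.
3. Whenever $x_\ell\ne y$, the radius $R=R_\ell(x_\ell)/s_\ell$ satisfies
$$\mathbb E\big[\kappa(R(q_x-Y_\ell))\mathbf 1\{X_\ell=y\}\big]>(1-\epsilon_\ell)\,\mathbb E\big[\kappa(R(q_x-Y_\ell))\big].\tag{13}$$

To see that the third requirement can be met, split according to whether $(X_1,\dots,X_{\ell-1})=(x_1,\dots,x_{\ell-1})$. This event contributes the two sides of (12), multiplied by its probability. The contribution of its complement tends to zero with $s_\ell$, because $\kappa$ vanishes at infinity and requirement 2 holds at level $\ell-1$. There are only finitely many strings to consider.

Next choose $\tau_\ell$ so small that the points $q_x$ are more than $2\tau_\ell$ apart, and that (13) survives any perturbation of $q_x-Y_\ell$ by at most $2\tau_\ell$. This is possible because $\kappa$ is uniformly continuous.

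By requirement 1, $Y=\lim_\ell Y_\ell$ exists, is bounded, and satisfies $|Y-Y_\ell|\le\tau_\ell$. So $Y$ determines every $X_\ell$. Let $\mu$ be its law, and define
$$f(Y)=\mathbf 1\{X_\ell=y\text{ for some }\ell\}.$$
Then $\mu\{f=0\}\ge1-\epsilon$. If $q=\sum_is_ix_i$ and $f(q)=0$, the perturbed form of (13) shows that, for every $\ell$,
$$f_R(q)>1-\epsilon_\ell\quad\text{at }R=R_\ell(x_\ell)/s_\ell\ge\ell .$$
Hence $\limsup_Rf_R(q)=1$.

**Failure of (e).** Let $v=f(k)$, and let $\mathcal R_\ell\subset[\ell,\infty)$ be the finite set of radii used at level $\ell$. For fixed $\ell$, the law of large numbers gives
$$\max_{R\in\mathcal R_\ell}|f_{N,R}(q)-f_R(q)|\to0\quad\text{in probability}.$$
Let $\ell(N)\to\infty$ so slowly that this remains true with $\ell=\ell(N)$, and that $\max\mathcal R_{\ell(N)}\le N^{1/(2D)}$ for large $N$. Then $I_N=[\ell(N),N^{1/(2D)}]$ is a radius window, and
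$$\liminf_N\mathbb P\Big(\sup_{R\in I_N}|f_{N,R}(q)-f(q)|>\tfrac12\Big)\ge1-\epsilon .$$
This completes the proofs of Theorems 4 and 1. ∎
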